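# A FULL-NEWTON STEP INFEASIBLE METHOD FOR LINEAR OPTIMIZATION WHOSE FIXED BARRIER UPDATE IS SET BY THE ERROR OF THE START

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos's infeasible interior-point method takes one full Newton step per iteration, with the fixed barrier update $\theta=1/(8n)$. It assumes an optimal solution with $\|x^*+s^*\|_\infty\le\zeta$. We keep his assumption, starting point and perturbed problems, but clip the scaling in the Newton system and allow intermediate iterates to have negative entries. The fixed update $\theta=1/(\sqrt n+4)$ then suffices, so the coefficient of $\log(1/\varepsilon)$ in the iteration bound drops from $8n$ to $\sqrt n+4$. More generally, for any solvable problem and any positive start with $x^0s^0=\mu^0e$, the number $\sqrt n$ can be replaced by any upper bound on $1.1\,\|e-x^*/x^0-s^*/s^0\|$. We also show that the original iteration can leave its neighborhood whenever $\theta\ge135/(n-2)$.

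**Keywords:** linear optimization, infeasible method, full Newton step, warm start, polynomial complexity

## 1. Introduction

The simplest path-following methods for linear optimization (LO) repeat two operations: they take a full Newton step, and they multiply the barrier parameter by a fixed factor $1-\theta$. From a feasible, well-centered start one may take $\theta$ of order $1/\sqrt n$, for instance $\theta=1/\sqrt{2n}$ [17]. An infeasible interior-point method (IIPM) needs no such start. It follows a family of perturbed problems that connects the starting point with the given problem [11].

Roos [15] gave a full-Newton step IIPM with $\theta$ of order $1/n$, together with a conjecture that would have given the order $1/\sqrt n$. Gu and Roos [6] disproved the conjecture. In [16], which is the work closest to ours, Roos removed the centering steps and obtained $\theta=1/(8n)$ with one step per iteration. Later variants, such as [9], have the same order.

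Bounds of order $\sqrt n\log(1/\varepsilon)$ without a feasible start are known by other means. One can add artificial or homogenizing variables [8, 12, 13, 20], and this can be combined with full steps [18]. Yang [19] states such a bound for an arc-search method with adaptive steps. Warm-start analyses such as [2, 21] use a good initial point to shorten the range of the barrier parameter, but retain the factor $\sqrt n$. Lee and Sidford [10] replace that factor by the square root of the rank, up to logarithms, using weighted paths. The method in [7] needs only logarithmically many iterations, but solves a nonlinear equation in each of them.

In this paper we use the perturbed problems of [16], no additional variables, one linear system per iteration, and a fixed $\theta$. We consider the pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. Products, quotients and absolute values of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. The start is any triple $(x^0,y^0,s^0)$ with $x^0,s^0>0$ and $x^0s^0=\mu^0e$.

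We assume that (P) and (D) are feasible. We call a number $\rho$ *admissible* if, for some optimal solution $(x^*,y^*,s^*)$, the vector

$$p:=e-\frac{x^*}{x^0}-\frac{s^*}{s^0}$$

satisfies at least one of the conditions

$$\text{(a)}\quad p\ge0\ \text{ and }\ \rho\ge\sqrt n,\qquad\qquad\text{(b)}\quad\rho\ge1.1\,\|p\|.\tag{1.1}$$

Our main result, Theorem 3.7, is that $\theta=1/(\rho+4)$ works for every admissible $\rho$.

For the start $\zeta(e,0,e)$, the inequality $p\ge0$ is exactly the assumption of [16]. Hence (a) gives $\theta=1/(\sqrt n+4)$. Condition (b) goes further than the $O(\sqrt n\log(1/\varepsilon))$ bounds above, because it does not involve the dimension. For example, given $\zeta$ and a guess that predicts the positive one of $x_i^*,s_i^*$ exactly for all but $k$ unknown indices, we may take $\rho=1.1\sqrt k$ (Corollary 3.9).

The device behind these results is to linearize the centering condition only at points bounded by $(x^0,s^0)$. The price is that the iterates may have negative entries, so the method is not interior in the strict sense. The linearization points and the output are positive.

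Several ingredients have precedents. When no bound is active, our direction and its quadratic convergence estimate are those of Darvay [4]. Clipping is a primal-dual analogue of extending the logarithmic barrier by a quadratic, as in [1]. It also resembles primal-dual regularization [14]. Iterates that satisfy the equations but violate the signs were used by Freund [5].

Section 2 describes the method, and Section 3 analyzes it. The main estimate is Lemma 3.4, which bounds the speed at which the proximity changes during a barrier update. Section 4 has concluding remarks. Appendix A shows that the iteration of [16] needs $\theta=O(1/n)$ to stay in its neighborhood.

## 2. A clipped full-Newton step method

As in [16], an *$\varepsilon$-solution* is a triple $(x,y,s)$ with $x,s\ge0$ for which $\|b-Ax\|$, $\|c-A^Ty-s\|$ and $x^Ts$ are at most $\varepsilon$. We put

$$r_b^0=b-Ax^0,\qquad r_c^0=c-A^Ty^0-s^0,\qquad R=\max\{n\mu^0,\|r_b^0\|,\|r_c^0\|\}.$$

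We assume $0<\varepsilon\le R$, since otherwise the start is already an $\varepsilon$-solution.

### 2.1. The perturbed problems

For $0<\nu\le1$, the problems $(P_\nu)$ and $(D_\nu)$ arise when $b$ and $c$ are replaced by $b-\nu r_b^0$ and $c-\nu r_c^0$. The barrier parameter is always $\mu=\nu\mu^0$.

Call $(x,y,s)$ *affinely feasible* if $Ax=b$ and $A^Ty+s=c$, whatever the signs of $x$ and $s$. In that case the shifted triple

$$(x_\nu,y_\nu,s_\nu):=(1-\nu)(x,y,s)+\nu(x^0,y^0,s^0)\tag{2.1}$$

satisfies the equality constraints of $(P_\nu)$ and $(D_\nu)$. The shifted triples play the role of the iterates in [16]. It is convenient to store the unshifted ones.

### 2.2. The clipped centering condition

A *reference pair* for $(x,s)$ at $\nu$ is a minimizer $(\hat x,\hat s)$ of $\hat s^Tx_\nu+\hat x^Ts_\nu$ subject to

$$\hat x\hat s=\mu e,\qquad 0<\hat x\le x^0,\qquad 0<\hat s\le s^0.$$

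This problem separates by coordinates, and $\hat x_i$ ranges over $[\nu x_i^0,x_i^0]$. We define

$$v:=\frac12\left(\frac{x_\nu}{\hat x}+\frac{s_\nu}{\hat s}\right).\tag{2.2}$$

If $v_i>0$, the function minimized in coordinate $i$ is positive. It equals its own second derivative with respect to $\log\hat x_i$, so the minimizer is unique. It is given as follows.

- If $x_{\nu,i}$ and $s_{\nu,i}$ are both positive, $\hat x_i$ is the point of $[\nu x_i^0,x_i^0]$ nearest to $\sqrt{\mu x_{\nu,i}/s_{\nu,i}}$.
- If $s_{\nu,i}\le0$, then $\hat x_i=x_i^0$.
- If $x_{\nu,i}\le0$, then $\hat x_i=\nu x_i^0$.

When no bound is active, $v$ is the familiar vector $\sqrt{x_\nu s_\nu/\mu}$. Our centering condition is $v=e$. In each coordinate it describes an arc of the hyperbola $x_{\nu,i}s_{\nu,i}=\mu$, continued by the tangents at its two ends.

For $\nu<1$ we measure proximity by

$$\delta(x,s;\nu):=\|g\|,\qquad g:=\frac{v-e}{1-\nu}.\tag{2.3}$$

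Substituting (2.1) into (2.2) gives

$$2g=\frac{x}{\hat x}+\frac{s}{\hat s}-e-\beta,\qquad \beta:=\frac{(e-\hat x/x^0)(e-\hat s/s^0)}{1-\nu}.\tag{2.4}$$

Here $0\le\beta\le(1-\nu)e$. For $\nu=1$ we define $g$ by (2.4) with $\beta=0$. With this convention, $g$ is continuous in $\nu\in(0,1]$ for fixed $x$ and $s$.

### 2.3. One iteration

Given $(x,y,s)$ and $\nu$, we compute the reference pair and solve

$$\begin{aligned}A\Delta x&=b-Ax,\\ A^T\Delta y+\Delta s&=c-A^Ty-s,\\ \hat s\Delta x+\hat x\Delta s&=-2\mu g.\end{aligned}\tag{2.5}$$

This is the Newton system for affine feasibility together with $g=0$. It has the usual primal-dual form, and it has a unique solution because $\hat x,\hat s>0$. We move to

$$(x^+,y^+,s^+)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$$

and then replace $\nu$ by $(1-\theta)\nu$.

All iterates after the first step are affinely feasible. For $\nu=1$ the vector $g$ is affine in $(x,s)$, so the first step also achieves $g=0$ exactly.

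### 2.4. The algorithm

Figure 2.1 states the method. The last line uses a shift $\lambda$ larger than $\nu$, which makes the output positive.

> **Input:** a start $(x^0,y^0,s^0)$; an accuracy $\varepsilon$; an admissible $\rho$.
>
> **begin**
>
> $\quad\theta:=1/(\rho+4)$; $\ M:=\sqrt2\,(\rho+1.55)$;
>
> $\quad(x,y,s):=(x^0,y^0,s^0)$; $\ \nu:=1$;
>
> $\quad$**while** $(M+2)^2\nu R>\varepsilon$ **do**
>
> $\qquad$compute $(\hat x,\hat s)$ and $g$, and solve (2.5);
>
> $\qquad(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$;
>
> $\qquad\nu:=(1-\theta)\nu$;
>
> $\quad$**end**
>
> $\quad$**return** $(x_\lambda,y_\lambda,s_\lambda)$, where $\lambda=M\nu$.
>
> **end**

FIG. 2.1. *The clipped method.*

## 3. Analysis of the method

Replace $A$ by $A\,\mathrm{diag}(x^0)$, $c$ by $c/s^0$, and $(x,y,s)$ by $(x/x^0,y/\mu^0,s/s^0)$. This scaling commutes with the iteration and leaves $v$, $g$, $\beta$ and $p$ unchanged. In Sections 3.1–3.5 we therefore assume

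$$x^0=s^0=e,\qquad\mu=\nu.$$

In particular, $\hat x\hat s=\nu e$ and $\nu e\le\hat x,\hat s\le e$.

### 3.1. Effect of the Newton step

Define $t:=\frac12(x_\nu/\hat x-s_\nu/\hat s)$, so that

$$x_\nu=\hat x(v+t),\qquad s_\nu=\hat s(v-t).\tag{3.1}$$

LEMMA 3.1. *If $t_i>0$, then $(\hat x_i,\hat s_i)=(1,\nu)$. If $t_i<0$, then $(\hat x_i,\hat s_i)=(\nu,1)$. In particular, $\beta t=0$.*

*Proof.* The number $\hat x_i$ minimizes $x_{\nu,i}/a+as_{\nu,i}/\nu$ over $a\in[\nu,1]$. The derivative at $a=\hat x_i$ is $-2t_i/\hat x_i$. It can be negative only at the right endpoint, and positive only at the left endpoint. $\square$

The next lemma gives quadratic convergence. It also records the sign of the remaining error and the coordinates in which that error can occur.

LEMMA 3.2. *Let $(x,y,s)$ be affinely feasible, $\nu<1$, and $\delta:=\delta(x,s;\nu)<1$. Let $g^+$ be the vector (2.3) after the Newton step, for the same $\nu$. Then*

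$$g^+\le0,\qquad\|g^+\|\le\frac{\delta^2}{1+\sqrt{1-\delta^2}}.$$

*Moreover, there is a vector $w\ge0$ with $\|w\|=\delta$ such that $\max(x_i^+,s_i^+)\le1+w_i$ whenever $g_i^+\ne0$.*

*Proof.* The last equation of (2.5) says that $x_\nu^+/\hat x+s_\nu^+/\hat s=2e$. Hence, for some vector $u$,

$$x_\nu^+=\hat x(e+t+u),\qquad s_\nu^+=\hat s(e-t-u).$$

Affine feasibility gives $\Delta x^T\Delta s=0$. By (3.1) this means $(e-v+u)^T(e-v-u)=0$, so

$$\|u\|=\|e-v\|=(1-\nu)\delta.$$

Put $w=|u|/(1-\nu)$. Writing a candidate for the new reference value as $z\hat x_i$, we have

$$2v_i^+=\min\left\{z+\frac1z+(t_i+u_i)\left(\frac1z-z\right):\ \nu\le z\hat x_i\le1\right\}.$$

The choice $z=1$ shows that $v_i^+\le1$.

Suppose that $t_i>0$ and $t_i+u_i\ge0$. By Lemma 3.1 only values $z\le1$ are allowed, so $v_i^+=1$. Likewise $v_i^+=1$ if $t_i<0$ and $t_i+u_i\le0$, since then $z\ge1$.

In all other cases $|t_i+u_i|\le|u_i|<1$. Then $x_{\nu,i}^+$ and $s_{\nu,i}^+$ are at most $1+|u_i|$, which means $\max(x_i^+,s_i^+)\le1+w_i$. The arithmetic-geometric mean inequality gives $v_i^+\ge\sqrt{1-u_i^2}$.

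Thus, for every $i$,

$$0\le1-v_i^+\le\frac{u_i^2}{1+\sqrt{1-\delta^2}}.$$

Summing over $i$ and dividing by $1-\nu$ bounds the 1-norm of $g^+$, and hence its 2-norm, as claimed. $\square$

### 3.2. Effect of the barrier update

We now fix $x$ and $s$ and let $\nu$ decrease continuously. A dot denotes the operator $-\nu\,d/d\nu$. For $\nu<1$ define

$$q:=\frac{\beta-|t|}{1-\nu}.$$

Since $\beta t=0$, we have

$$(1-\nu)|q|=\beta+|t|,\qquad(1-\nu)^2\|q\|^2=\|\beta\|^2+\|t\|^2.\tag{3.2}$$

We use Danskin's theorem [3] in the following form. Let $f(\nu,\omega)$ be continuously differentiable. Then $\min_{0\le\omega\le1}f(\nu,\omega)$ is differentiable at each $\nu$ where the minimizer is unique, and its derivative is $\partial f/\partial\nu$ at that minimizer.

LEMMA 3.3. *At every $\nu<1$ with $\delta(x,s;\nu)<1$, the vector $g$ is differentiable and $\dot g=\frac12(g+q)$.*

*Proof.* We omit the coordinate index. With $\hat x=\nu^\omega$,

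$$2v=\min_{0\le\omega\le1}\left(x_\nu\nu^{-\omega}+s_\nu\nu^{\omega-1}\right).$$

The minimizer is unique because $v>0$. We have $\dot x_\nu=\nu(x_\nu-1)/(1-\nu)$, and similarly for $s_\nu$. Therefore

$$2\dot v=\frac{2\nu v-\hat x-\hat s}{1-\nu}+\omega(v+t)+(1-\omega)(v-t).$$

Lemma 3.1 gives $(2\omega-1)t=-|t|$. Also $\hat x+\hat s=1+\nu-(1-\nu)\beta$. Substitution yields

$$2\dot v=(1+\nu)g+\beta-|t|.$$

Differentiating $v-1=(1-\nu)g$ gives $\dot v=\nu g+(1-\nu)\dot g$. Comparing the two expressions proves the lemma. $\square$

### 3.3. Upper bound for $\|q\|$

The following lemma is the only place where the optimal solution enters.

LEMMA 3.4. *Let $\rho$ be admissible, $(x,y,s)$ affinely feasible, $\nu<1$, and $\delta:=\delta(x,s;\nu)<1$. Then*

$$\|q\|\le\sqrt2\,\rho+\sqrt{7/3}\;\delta.$$

*Proof.* Take an optimal solution as in (1.1) and shift it as in (2.1). Put

$$E_i:=\frac{(x_{\nu,i}-x_{\nu,i}^*)(s_{\nu,i}-s_{\nu,i}^*)}{\nu},\qquad P_i:=(1-\nu)(|p_i|+|g_i|).$$

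The vector $x-x^*$ lies in the null space of $A$, and $s-s^*$ lies in its row space. Hence $\sum_iE_i=0$. We claim that

$$E_i+\tfrac34(\beta_i^2+t_i^2)\le\tfrac74P_i^2\qquad\text{for all }i,\tag{3.3}$$

$$E_i+t_i^2\le P_i^2\qquad\text{if }p_i\ge0.\tag{3.4}$$

Both claims are symmetric in the primal and dual variables, and $x_i^*s_i^*=0$. So we may assume $s_i^*=0$. We omit the index and write

$$a=\hat x,\qquad\alpha=1-a,\qquad\eta=v-1,\qquad\pi=(1-\nu)p.$$

Then $x_\nu^*=1-\pi\ge\nu$ and $s_\nu^*=\nu$. Moreover $P=|\pi|+|\eta|$, $|\eta|<1$ and $0\le\beta\le\alpha$. By (3.1),

$$E=\left(v+t-\frac{1-\pi}{a}\right)(v-t-a)=F+t\left(\frac{1-\pi}{a}-a\right)-t^2,$$

where

$$F:=(\eta+\alpha)\left(\eta+\frac{\pi-\alpha}{a}\right).$$

First let $t>0$. Then $a=1$ and $\beta=0$, so $E=\eta^2+\eta\pi-\pi t-t^2$. This gives (3.4). Since $|\pi|t\le\pi^2+t^2/4$, it also gives $E+\frac34t^2\le P^2$, and hence (3.3).

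Now let $t\le0$. If $t<0$, then $a=\nu$, so $(1-\pi)/a\ge1\ge a$. Thus $E\le F-t^2$ whenever $t\le0$. We distinguish three cases.

*Case 1: $\eta+\alpha<0$.* Then $\alpha<|\eta|\le P$ and $0<|\eta|-\alpha\le|\eta|a$. Hence

$$F\le(|\eta|-\alpha)\left(|\eta|+\frac{\alpha+|\pi|}{a}\right)\le(|\eta|-\alpha)|\eta|+|\eta|(\alpha+|\pi|)\le P^2.$$

*Case 2: $\eta+\alpha\ge0$ and $\alpha\le\pi$.* Again $\alpha\le P$. Since $\pi\le1$, we have $\pi-\alpha\le\pi a$. Hence

$$F\le(\eta+\alpha)(\eta+\pi)\le P^2.$$

*Case 3: $\eta+\alpha\ge0$ and $\alpha>\pi$.* Now $(\pi-\alpha)/a\le\pi-\alpha$. Using $\pi\alpha\le\pi^2+\alpha^2/4$, we get

$$F\le\eta^2-\alpha^2+\pi\eta+\pi\alpha\le P^2-\tfrac34\alpha^2.$$

In each case $F\le P^2$ and $F+\frac34\alpha^2\le\frac74P^2$. This proves (3.3) and (3.4).

If (1.1)(b) holds, we sum (3.3) over $i$ and use (3.2) to obtain

$$\|q\|\le\sqrt{7/3}\,(\|p\|+\delta).$$

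This suffices, because $\sqrt{7/3}<1.1\sqrt2$.

If (1.1)(a) holds, then $0\le p\le e$. Summing (3.4) gives $\|t\|\le(1-\nu)(\sqrt n+\delta)$. Since $\|\beta\|\le(1-\nu)\sqrt n$, we obtain $\|q\|\le\sqrt2(\sqrt n+\delta)$, which also suffices. $\square$

### 3.4. Choice of $\theta$ and $\tau$

We use the threshold $\tau:=\sqrt3/2$. Since $(1+\sqrt{7/3})\tau<2.19<1.55\sqrt2$, Lemma 3.4 gives, for affinely feasible triples and $\nu<1$,

$$\|g\|\le\tau\quad\Longrightarrow\quad\|g\|+\|q\|\le M=\sqrt2\,(\rho+1.55).\tag{3.5}$$

The error left by the Newton step and the error caused by the update can reinforce each other only slightly. Up to a small term, their squares add rather than their norms. This is what gives $\rho$ the coefficient 1 in the next lemma.

LEMMA 3.5. *Let $\rho$ be admissible and $0<\theta\le1/(\rho+4)$. Suppose that either $\nu=1$, or $(x,y,s)$ is affinely feasible with $\delta(x,s;\nu)\le\tau$. Then*

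$$\delta(x^+,s^+;(1-\theta)\nu)\le\tau.$$

*Proof.* Let $g(\sigma)$ and $q(\sigma)$ belong to the fixed pair $(x^+,s^+)$ and the parameter $\nu\exp(-\sigma)$, where $0\le\sigma\le h:=-\log(1-\theta)$. We have

$$h\le\frac{\theta}{\sqrt{1-\theta}}\le\frac1{\sqrt{(\rho+3)(\rho+4)}}\le\frac1{\rho+3.4}.\tag{3.6}$$

By Lemma 3.2, $g(0)\le0$ and $\|g(0)\|\le\frac12$. Moreover, $\max(x_i^+,s_i^+)\le1+w_i$ on the support $I$ of $g(0)$, where $w\ge0$ and $\|w\|\le\tau$. For $\nu=1$ the same holds with $g(0)=w=0$.

Suppose the lemma is false. By continuity there is a first $\sigma_1\in(0,h]$ with $\|g(\sigma_1)\|=\tau$. On $(0,\sigma_1)$, Lemma 3.3 and (3.5) give

$$\|\dot g\|\le M/2.$$

Consider $i\in I$ at a point of this interval. If $t_i=0$, then $q_i\ge0$. If $t_i>0$, then $\hat x_i=1$, and (3.1) gives

$$q_i=g_i-(x_i^+-1)\ge g_i-w_i.$$

If $t_i<0$, the same holds with $s_i^+$ in place of $x_i^+$. In all cases $g_i+q_i\ge-2|g_i|-w_i$. Since $g(0)\le0$, it follows that

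$$g(0)^T\dot g\le\tfrac12\|g(0)\|\,(2\|g\|+\|w\|)\le\tfrac34\tau.$$

Put $d=g(\sigma_1)-g(0)$. The two derivative bounds give $\|d\|\le hM/2$ and $g(0)^Td\le\frac34\tau h$. Using $3\tau<2.6$ and (3.6), we get

$$\begin{aligned}\|g(\sigma_1)\|^2&=\|g(0)\|^2+2g(0)^Td+\|d\|^2\\&\le\frac14+\frac12\cdot\frac{2.6(\rho+3.4)+(\rho+1.55)^2}{(\rho+3.4)^2}\\&=\frac14+\frac12\cdot\frac{\rho^2+5.7\rho+11.2425}{\rho^2+6.8\rho+11.56}<\frac34=\tau^2.\end{aligned}$$

This contradicts the choice of $\sigma_1$. $\square$

### 3.5. Recovering a positive solution

The negative entries of an iterate are of order $M\nu$ at most. A shift of that size removes them.

LEMMA 3.6. *Let $(x,y,s)$ be affinely feasible, $\nu<1$, and $\delta(x,s;\nu)<1$. Let $M$ be any number with $M\ge\max\{1,\|g\|+\|q\|\}$ and $\lambda:=M\nu<1$. Then $x_\lambda,s_\lambda>0$ and*

$$x_\lambda s_\lambda\le(M+2)^2\mu e.$$

*Proof.* We have $0<v<2e$. By (3.1) and Lemma 3.1, both $x_\nu$ and $s_\nu$ are at least $\nu(v-|t|)$. With (3.2) this gives

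$$x,\ s\ \ge\ -\nu(|g|+|q|)\ \ge\ -\lambda e.\tag{3.7}$$

Hence $x_\lambda,s_\lambda\ge\lambda^2e>0$. From (3.1) we also get

$$x_\nu s_\nu\le\nu v^2\le4\nu e,\qquad x_\nu+s_\nu\le2v+|t|\le2e+2|g|+|q|\le(M+3)e.$$

Put $\gamma=(\lambda-\nu)/(1-\nu)\in[0,\lambda]$. Then $x_\lambda=(1-\gamma)x_\nu+\gamma e$, and similarly for $s_\lambda$. Therefore

$$x_\lambda s_\lambda=(1-\gamma)^2x_\nu s_\nu+\gamma\left[(1-\gamma)(x_\nu+s_\nu)+\gamma e\right]\le\nu\,(4+M(M+3))\,e.$$

The right-hand side is at most $(M+2)^2\mu e$. $\square$

### 3.6. Iteration bounds

We return to the original scaling. By Lemma 3.5 and induction, every iteration ends with an affinely feasible triple that satisfies $\delta(x,s;\nu)\le\tau$.

Since $\varepsilon\le R$, the loop runs at least once, and it ends with $\lambda=M\nu<1$. By (3.5) and Lemma 3.6, the output satisfies $x_\lambda,s_\lambda>0$ and

$$x_\lambda^Ts_\lambda\le(M+2)^2\nu\,n\mu^0\le\varepsilon.$$

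Its residuals are $\lambda r_b^0$ and $\lambda r_c^0$, whose norms are also at most $\varepsilon$. Finally, $\nu\le\exp(-k\theta)$ after $k$ iterations, and $(M+2)^2\le2(\rho+3)^2$. We have proved the main result.

**THEOREM 3.7.** *Let (P) and (D) be feasible, let $x^0,s^0>0$ satisfy $x^0s^0=\mu^0e$, let $\rho$ be admissible in the sense of (1.1), and let $0<\varepsilon\le R$. With the fixed update $\theta=1/(\rho+4)$, the algorithm returns an $\varepsilon$-solution after at most*

$$\left\lceil(\rho+4)\log\frac{2(\rho+3)^2\max\{n\mu^0,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\right\rceil$$

*iterations, each consisting of one full Newton step.*

Condition (1.1)(a) gives the direct counterpart of [16, Theorem 3.7].

**COROLLARY 3.8.** *Suppose that $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution, where $\zeta>0$. Start at $\zeta(e,0,e)$ and let $0<\varepsilon\le R$. With $\theta=1/(\sqrt n+4)$, the algorithm returns an $\varepsilon$-solution after at most*

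$$\left\lceil(\sqrt n+4)\log\frac{2(\sqrt n+3)^2\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\right\rceil$$

*iterations.*

The bound in [16] is $8n\log(R/\varepsilon)$. Ours has an extra factor inside the logarithm. If $n\ge2$ and $\varepsilon\le\zeta^2$, then $R/\varepsilon\ge n$, and our bound is $O(\sqrt n\log(R/\varepsilon))$.

Condition (1.1)(b) turns a guess of the solution into a larger fixed update.

**COROLLARY 3.9.** *Let $\zeta$, $x^*$ and $s^*$ be as in Corollary 3.8, and let $0\le\bar x,\bar s\le\zeta e$ with $\bar x\bar s=0$. Define a start with $x^0s^0=\zeta^2e$ by taking $x_i^0=\bar x_i$ if $\bar x_i>0$, $s_i^0=\bar s_i$ if $\bar s_i>0$, and $x_i^0=s_i^0=\zeta$ otherwise. Let $K=\{i:\bar x_ix_i^*+\bar s_is_i^*=0\}$. Then Theorem 3.7 applies whenever*

$$\rho\ge1.1\left(|K|+\sum_{i\notin K}\left(1-\frac{x_i^*+s_i^*}{\bar x_i+\bar s_i}\right)^2\right)^{1/2}.$$

*Proof.* For $i\notin K$ the displayed summand is $p_i^2$. For $i\in K$, a positive entry $x_i^*$ or $s_i^*$ is divided by a starting value of at least $\zeta$. Hence $0\le p_i\le1$. $\square$

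Thus a misclassified, unpredicted or degenerate index contributes at most 1 to $\|p\|^2$. The algorithm does not need to know which indices these are.

We end with two variants. The first needs no knowledge of $\rho$. The second removes $n$ from the logarithm as well.

**COROLLARY 3.10.** *Let the assumptions of Theorem 3.7 hold.*

*(i) An $\varepsilon$-solution can be found without knowing $\rho$, in at most twice the number of Newton steps stated there.*

*(ii) Let $R'=\max\{\|A\,\mathrm{diag}(x^0)\|,\|s^0\|_\infty\}$ and $\varepsilon\le R'$. With $\theta=1/(\rho+4)$, an $\varepsilon$-solution with $xs=0$ can be obtained from the iterate after*

$$\left\lceil2(\rho+4)\log\frac{3(\rho+2)R'}{\varepsilon}\right\rceil$$

*iterations.*

*Proof.* (i) Begin with $\theta=1/4$. After each Newton step, halve $\theta$ as long as $\delta(x^+,s^+;(1-\theta)\nu)>\tau$. Each test takes $O(n)$ operations and no linear system. By Lemma 3.5, $\theta$ never falls below $1/(2(\rho+4))$. Apply the stopping test after each iteration, and use the computable number $M=\max\{1,\|g\|+\|q\|\}$ both in that test and in the output. By (3.5) this number is at most $\sqrt2(\rho+1.55)$, so the proof of Theorem 3.7 applies.

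(ii) We use the scaled variables. If $\hat x_i\ge\hat s_i$, replace $(x_i,s_i)$ by $(\max(x_i,0),0)$. Treat the other indices symmetrically. In the first case $\hat s_i\le\sqrt\nu$, so

$$1-\hat x_i=\frac{(1-\nu)\beta_i}{1-\hat s_i}\le2\beta_i.$$

Since $(1-\nu)s_i=\hat s_i(v_i-t_i-\hat x_i)$, relation (3.2) gives $|s_i|\le\sqrt\nu\,(|g_i|+2|q_i|)$. The stated number of iterations ensures $M\nu<1$. So (3.7) and (3.5) show that $x$ and $s$ each change by at most $2M\sqrt\nu$ in norm. In the original scaling, both residuals then have norm at most $2MR'\sqrt\nu$. This is at most $\varepsilon$, because $2M\le3(\rho+2)$. $\square$

## 4. Concluding remarks

In [16] the size of the Newton step is estimated through $\|x\|_1+\|s\|_1$, which leads to an update of order $1/n$. Appendix A shows that this loss is real: a single entry of an iterate can reach the order $n\zeta$ within a very short range of $\nu$. Clipping keeps such entries out of the Newton matrix. The method then admits a fixed update of size $1/(\sqrt n+4)$ under Roos's assumption, and a larger one when the start predicts the magnitudes in an optimal solution well.

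For a start that carries no such information, we do not improve the order $\sqrt n$ obtained by self-dual embedding, and the bound in [10] can be smaller when $m$ is much less than $n$. Also, $\|p\|$ grows linearly when the start underestimates an entry of the solution. We have not determined whether a fixed update allows a milder dependence on such entries.

## Appendix A. A limit for the unclipped iteration

The iterates of [16] satisfy the equations of $(P_\nu)$ and $(D_\nu)$, and the step satisfies $s\Delta x+x\Delta s=\mu e-xs$. In this appendix $x$ and $s$ denote those iterates. The neighborhood of [16] consists of the positive pairs with $\frac12\|v-v^{-1}\|\le\frac15$, where $v=\sqrt{xs/\mu}$. It is contained in the set given by

$$x,s>0,\qquad\tfrac23\mu e\le xs\le\tfrac32\mu e.\tag{A.1}$$

Gu and Roos [6] showed that a key parameter in the analysis of [15] can be large. The following statement is in the same spirit, but concerns the iterates themselves.

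PROPOSITION A.1. *Let $n\ge3$ and $135/(n-2)\le\theta<1$. There is a problem with an optimal solution satisfying $\|x^*+s^*\|_\infty\le1$ on which the iteration of [16], started at $(e,0,e)$, produces an iterate that violates (A.1).*

*Proof.* Put $\nu_j=(1-\theta)^j$, and choose $k$ with $\nu_k\le1/6$. Let $A$ have full row rank and a null space spanned by $\ell=(-1,-2,1,\dots,1)^T$. Let $x_2^*=\nu_k/(1-\nu_k)$ be the only nonzero entry of $x^*$, and put $b=Ax^*$ and $c=0$. Then $(x^*,0,0)$ is optimal.

At parameter $\nu=\mu$ the iterate satisfies

$$x=(1-\nu)x^*+\nu e+\gamma\ell,\qquad\ell^Ts=\nu(n-5)$$

for some scalar $\gamma$. In particular,

$$2x_1-x_2=\frac{\nu-\nu_k}{1-\nu_k},\qquad x_1+x_j=2\nu\quad(j\ge3).\tag{A.2}$$

Let $(x,s)$ and $(x^+,s^+)$ be the iterates at $\nu_{k-1}$ and $\nu_k$, and suppose that both satisfy (A.1). By (A.2),

$$x_1>\theta\nu_{k-1}/2.$$

For $j\ge3$ we have $x_j^+<2\nu_k$, and so $s_j^+>1/3$. Therefore

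$$s_1^++2s_2^+=\sum_{j\ge3}s_j^+-\nu_k(n-5)\ge\frac{n-2}{6}.$$

On the other hand, $x_2^+=2x_1^+$, so (A.1) gives $s_1^++2s_2^+\le3\nu_k/x_1^+\le\frac92s_1^+$. Hence

$$s_1^+\ge\frac{n-2}{27}.$$

The Newton equation reads $sx^++xs^+=\nu_{k-1}e+xs$. It implies $x_1s_1^+<\frac52\nu_{k-1}$. Combining this with the lower bounds for $x_1$ and $s_1^+$ gives $\theta<135/(n-2)$, a contradiction. $\square$
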